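\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{fact}{\textbf{Fact}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}
\title{Which Restless Bandits Admit Near-Logarithmic Strict Regret?
An Exact Criterion and Its $\Pi^1_1$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a non-Bayesian restless multi-armed bandit (RMAB), a player
observes one of $N$ Markov chains at a time and competes with a genie
that knows their transition matrices. Dai, Gai, Krishnamachari and
Zhao obtained near-logarithmic regret for a family of such problems in
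which a finite list of policies always contains an optimal one. They
asked which other families allow a similar result. We give a necessary
and sufficient condition, and we prove that no effective one exists.
A near-logarithmic rate is attainable at every model of a family if
and only if every nonempty closed subfamily has a relatively open part
on which the rate is attainable uniformly. Deciding this property is
$\Pi^1_1$-complete, so no condition expressible in first-order
arithmetic captures it. The hardness holds with a fixed number of arms,
a single unknown real parameter, and an optimal policy that is
computable in polynomial time once the parameter is given. It applies
even to distinguishing bounded regret from regret of order nearly
$\sqrt n$. We also show that the finite-option property is undecidable,
and we construct a family on which bounded regret is attainable although
every computable policy has regret above $\sqrt n/\ln n$ infinitely
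often at some fixed parameter value.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{estless} multi-armed bandits (RMAB) model the
allocation of attention among processes that keep changing while they
are ignored~\cite{Whittle}. In the version that arises in spectrum
sensing, each arm is a finite Markov chain, and the player sees and is
paid by one arm in each slot. The problem is called Bayesian when the
transition matrices are known, and non-Bayesian when they are only known
to lie in some family. The \emph{strict regret} of a policy is its loss
against the best policy for the true matrices. That policy usually
switches between arms, so it is a stronger benchmark than the best
single arm.

Dai \emph{et al.}~\cite{Dai} proposed to attack the non-Bayesian
problem through the structure of the Bayesian one. A family belongs to
their finite-option class $\Psi_m$ if $m$ fixed policies include an
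optimal one for every model. A meta-policy can then learn which option
to use. For two or three identical two-state channels they obtained
regret $O(G(n)\ln n)$ after $n$ slots, with $G$ diverging as slowly as
desired. They left open the task of identifying other problems that have
this structure and admit such a guarantee.

Behind that task lie two general questions. Which families of restless
bandits can be learned at a logarithmic or near-logarithmic cost? And
does a complete solution of the Bayesian problem let us recognize these
families and construct a learner for them? We answer both.

Our answer to the first question is an exact criterion
(Theorem~\ref{thm:criterion}). The meta-policy idea extends to countably
many options, each of which may itself be a learner. In that form it is
equivalent to a local condition on worst-case regret.

Our main result is that the answer to the second question is negative.
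Deciding whether a family admits near-logarithmic regret is
$\Pi^1_1$-complete (Theorem~\ref{thm:complete}). It therefore remains
undecidable with an oracle for the halting problem, or for any finite
iterate of it. The hard families are finite objects, given by rational
rewards and a line segment of transition matrices. Their Bayesian
problems are solved by evaluating one polynomial. Exploration is free,
since every slot supplies an independent Bernoulli sample of the only
unknown parameter. Among the same families is one that can be learned
with bounded regret, but for which no computable policy comes close to
doing so (Theorem~\ref{thm:computable}).

Both results follow from a realization theorem
(Theorem~\ref{thm:real}): every computably enumerable set of rationals
in the interior of the parameter interval is exactly the set of
parameter values at which the optimal policy of some restless bandit
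changes.

\section{Related Work}
\subsection{Bayesian RMAB}
The finite-option example of~\cite{Dai} rests on the optimality of
myopic sensing for identical two-state channels~\cite{Zhao,Ahmad}.
Restless bandits with controlled arms are PSPACE-hard~\cite{PT}, and
Guha \emph{et al.}~\cite{Guha} give approximation algorithms and
NP-hardness results for subclasses. Planning in general partially
observed Markov decision processes is undecidable~\cite{Madani}, even
under ergodicity assumptions~\cite{Chatterjee}. These results concern
acting in a known model. In our families an optimal action for a known
model is easy to compute.

\subsection{Non-Bayesian RMAB}
Logarithmic regret at each fixed instance has been the standard goal
since Lai and Robbins~\cite{Lai}. For restless arms and the best-arm
benchmark, see Liu \emph{et al.}~\cite{LLZ}. Nayyar \emph{et
al.}~\cite{Nayyar} use a countable list of threshold policies for two
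non-identical channels and compete with an approximately optimal policy.
Tekin and Liu~\cite{Tekin} give logarithmic and near-logarithmic strict
regret bounds for strictly positive matrices, subject to conditions that
are discussed in~\cite{Ortner}. Ortner \emph{et al.}~\cite{Ortner}
achieve strict regret $\tilde O(\sqrt n)$ for arbitrary irreducible
chains. They also prove an $\Omega(\sqrt n)$ lower bound, in which the
hard instance depends on the horizon.

Recently, Barak \emph{et al.}~\cite{Barak} obtained gap-dependent
logarithmic regret for learning the myopic policy. Hira \emph{et
al.}~\cite{Hira} showed that rarely switching algorithms have
superlogarithmic regret in a model with unobserved states. To our
knowledge, no earlier work characterizes the families that admit
near-logarithmic strict regret or determines the complexity of
recognizing them.

\subsection{Learnability and Earlier Techniques}
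Learnability can be independent of the axioms of set
theory~\cite{BenDavid}, also for bandits with infinitely many
arms~\cite{Hanneke}. Computable learners and the decidability of
learnability have been studied for classification~\cite{Agarwal,Sterkenburg}.
In those works the difficulty resides in an abstract or
program-generated function class. Here the class is a segment of finite
stochastic matrices.

We borrow several ideas. The first-fit selection rule and the category
argument in Theorem~\ref{thm:criterion} adapt the approach of
Cover~\cite{Cover} and of Dembo and Peres~\cite{Dembo} to hypothesis
testing. The deterministic epochs are in the spirit of~\cite{LLZ}.
Polynomials were encoded in powers of stochastic matrices
in~\cite{BHH,Bell}, building on Turakainen~\cite{Turakainen}. The coding
of trees by closed sets is classical~\cite{Kechris}. The new step is to
make such a polynomial the exact value of a decision in a restless
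bandit, where arms are independent, rewards are additive, and the player
cannot influence any transition.

\section{A Criterion for the Non-Bayesian RMAB}
There are $N$ independent arms. Arm $i$ is a stationary finite Markov
chain with an irreducible aperiodic transition matrix $P_i$, and it moves
whether or not it is played. In each slot $t=1,2,\dots$ the player selects
one arm, sees its state, and receives a reward in $[0,1]$ that is a known
function of the arm and the state. A policy maps histories to
distributions over arms.

The model $\bP=(P_1,\dots,P_N)$ is only known to lie in a set $\Theta$.
We measure distances between models entrywise, in the maximum norm. We
assume that $\Theta$ is locally compact, which covers compact families
and the family of all models. Closed sets are closed relative to $\Theta$.

Let $V^\pi_n(\bP)$ be the expected reward of policy $\pi$ in $n$ slots,
and let $V_n=\max_\pi V_n^\pi$. Both are continuous in $\bP$. A player
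may restart and forget its history, so $V_{m+n}\ge V_m+V_n$. Hence the
optimal average reward is
\begin{equation}\label{eq:U}
U(\bP)=\lim_n V_n(\bP)/n=\sup_n V_n(\bP)/n .
\end{equation}
As in~\cite{Ortner}, we define the regret as
\begin{equation}
R^\pi(\bP,n)=nU(\bP)-V_n^\pi(\bP).
\end{equation}
By (\ref{eq:U}) it is lower semicontinuous in $\bP$ and at least
$V_n-V_n^\pi$. For the families that we construct, these two notions of
regret differ by a bounded amount (Lemma~\ref{lem:greedy}).

A \emph{rate} is a non-decreasing function $f\ge1$ on the positive
integers. It is \emph{attainable} if one policy has regret $O(f(n))$ at
every $\bP\in\Theta$, where the constant may depend on $\bP$. It is
\emph{uniformly attainable} on a set if one policy and one constant serve
the whole set. A \emph{portion} of a set is a nonempty relatively open
subset.

\begin{theorem}\label{thm:criterion}
For a rate $f$ with $f(n)/\ln n\to\infty$, the following are equivalent.
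\begin{itemize}
\item[(a)] The rate $f$ is attainable on $\Theta$.
\item[(b)] There is a countable list of policies such that, at every
$\bP\in\Theta$, one of them has regret $O(f(n))$.
\item[(c)] Every nonempty closed subset of $\Theta$ has a portion on
which $f$ is uniformly attainable.
\end{itemize}
The implication from (a) to (c) holds for every rate.
\end{theorem}

The proof uses one standard fact.

\begin{fact}\label{fact:markov}
For a finite irreducible aperiodic chain there are $C,c>0$ such that the
following holds from any initial state. The law after $m$ steps is within
$Ce^{-cm}$ of the stationary law in total variation. For $0<\epsilon<1$,
the empirical transition matrix of $m$ consecutive observations has error
above $\epsilon$ with probability at most $Ce^{-c\epsilon^2m}$.
\end{fact}

For the second statement, note that each state is visited a linear number
of times except with exponentially small probability, and apply Azuma's
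inequality to the centered transition counts.

\begin{algorithm}[ht]
\caption{Meta-Policy for Sets $\Theta_j$ and Policies $\pi_j$}
\label{alg:meta}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$ with $2^k\ge f(1)$}
\State $n_k=\max\{n:f(n)\le2^k\}$
\State $\epsilon_k=(2^{-k}\ln(n_k+1))^{1/4}$
\State Play each arm for $2^k$ consecutive slots, and let $\hat\bP$
consist of the resulting empirical matrices
\State Let $j\le k$ be the least index with
$\mathrm{dist}(\hat\bP,\Theta_j)\le\epsilon_k$, or $j=1$ if there is none
\State Play arm 1 for $2^k$ slots
\State Run $\pi_j$ from the empty history for $n_k$ slots
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:criterion}]
Clearly (a) implies (b). Assume (b). For each listed policy $\pi$ and
positive integer $C$, the set
\[
\{\bP\in\Theta: R^\pi(\bP,n)\le Cf(n)\text{ for all }n\}
\]
is closed. These sets cover $\Theta$. Enumerate them as
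$\Theta_1,\Theta_2,\dots$, with associated policies $\pi_1,\pi_2,\dots$.
By Baire's theorem, every nonempty closed set has a portion inside one
$\Theta_j$. This gives (c), for any rate.

To obtain (a) from (b), run Algorithm~\ref{alg:meta}. Fix $\bP$, and let
$j^*$ be the least index with $\bP\in\Theta_{j^*}$. We have $n_k\to\infty$
and $2^k/\ln n_k\ge f(n_k)/\ln n_k\to\infty$. Thus $\epsilon_k\to0$ and
$\epsilon_k^22^k/\ln n_k\to\infty$. For large $k$, every $\Theta_j$ with
$j<j^*$ is more than $2\epsilon_k$ away from $\bP$. By
Fact~\ref{fact:markov}, epoch $k$ therefore selects $j^*$ with probability
$1-o(1/n_k)$.

Given the exploration data, the joint state at the start of the run is
within $o(1/n_k)$ of stationarity. Hence the first $m\le n_k$ slots of the
run contribute at most $O(f(m))+o(1)$ to the regret. So epoch $k$, or any
initial part of it, contributes at most $O(2^k)$. If slot $n$ lies in an
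epoch $k$ other than the first, then $n>n_{k-1}$ and $f(n)>2^{k-1}$.
Summing over epochs gives regret $O(f(n))$.

Finally assume (c). Fix a countable base of $\Theta$, and let $O$ be the
union of the basic open sets that satisfy (b). Then $O$ satisfies (b). If
$Z=\Theta\setminus O$ were nonempty, some basic set $B$ would meet $Z$ in
a portion on which $f$ is uniformly attainable. Then
$B\subseteq O\cup(B\cap Z)$ would satisfy (b), so $B\subseteq O$, a
contradiction. Hence $O=\Theta$.
\end{IEEEproof}

\section{Families with One Unknown Parameter}
We now ask whether attainability can be recognized from the data of a
family. Let $\Lambda=[1/4,3/4]$. A \emph{linear family} consists of
rational rewards and models $\bP(\theta)$, $\theta\in\Lambda$, whose
entries are affine in $\theta$ with rational coefficients. It is
specified by finitely many integers. We write $\theta$ in place of
$\bP(\theta)$. A policy is \emph{computable} if a program can approximate
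its action probabilities to any accuracy, given the history.

Let $\NN=\{0,1,\dots\}$. A \emph{tree} is a prefix-closed set of finite
sequences over $\NN$. A statement is \emph{arithmetical} if it is built
from computable tests and quantifiers over integers. A set of integers
is $\Pi^1_1$ if it is defined by a universal quantifier over infinite
sequences followed by an arithmetical statement. It is $\Pi^1_1$-hard if
every $\Pi^1_1$ set reduces to it by a computable map, and
$\Pi^1_1$-complete if it is both. A $\Pi^1_1$-hard set is not
arithmetical~\cite{Rogers}.

\begin{theorem}\label{thm:complete}
There are a fixed $N$ and a fixed map $\bP(\theta)$ such that, from a
decision procedure for a tree $T$, one can compute the rewards of a linear
family with the following properties.
\begin{itemize}
\item If $T$ has no infinite branch, a computable policy has bounded
regret at every $\theta\in\Lambda$.
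\item If $T$ has an infinite branch, no rate $o(\sqrt n)$ is attainable,
by any policy.
\end{itemize}
For every rate $f=o(\sqrt n)$, including $1$ and $1+\ln n$, deciding
whether $f$ is attainable on a linear family is therefore $\Pi^1_1$-hard.
It is $\Pi^1_1$-complete if in addition $f$ is computable and
$f(n)/\ln n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:computable}
There is a linear family on which some policy has bounded regret at every
$\theta$, while for every computable policy $\pi$ there is a $\theta$ with
$R^\pi(\theta,n)>\sqrt n/\ln n$ for infinitely many $n$.
\end{theorem}

The \emph{information state} records, for each arm, its last observed
state and the age of that observation, or the fact that it has never been
played. A policy is \emph{stationary} if its action is a function of the
information state. We say that a family is in $\Psi_m$ if there are $m$
stationary policies such that, at every model, one of them has regret
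$o(n)$. Some restriction on the options is needed, because otherwise a
single learning policy would serve as the only option.

\begin{corollary}\label{cor:psi}
For each $m\ge1$, membership of a linear family in $\Psi_m$ is
undecidable. So is membership in $\bigcup_m\Psi_m$.
\end{corollary}

\section{Family Construction}\label{sec:construction}
Fix $d,D\ge1$ and an integer polynomial $\Phi(\theta;x)$ that is affine in
$\theta$ and has total degree at most $D$ in $x\in\ZZ^d$. We build a linear
family with $N=d+4$ arms. Arm 1 is the \emph{leader}, arms 2 and 3 are the
\emph{coin arms}, arm $m+3$ is \emph{counter} $m$ for $1\le m\le d$, and
arm $N$ is the \emph{gate}.

Large base rewards will determine almost the entire schedule. Occasionally
the player must choose which of two coins to inspect. A coin is useful
only in a later slot in which all arms pay little, and the position of
that slot depends on the unseen states of the counters. The value of the
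choice thus depends on how long ago the counters were observed. We arrange
for it to be a multiple of $\Phi$, evaluated at an affine function of
these ages.

\subsection{Labels}
Every arm carries a \emph{label} $(\sigma,k,\beta)$ in
$\mathcal Y=\{\pm1\}\times\{0,\dots,D\}\times\{0,1\}$. Let
$\lambda_0,\dots,\lambda_D$ be the Lagrange polynomials for the nodes
$0,\dots,D$, and let $\rho=2^{-D-2}/(D+1)$. The label moves to
$(\sigma',k',\beta')$ with probability
\begin{equation}
\frac12\Big(\frac1{D+1}+\rho\,\sigma\sigma'\lambda_{k'}(k+1)\Big)
\theta^{\beta'}(1-\theta)^{1-\beta'} .
\end{equation}
These numbers sum to one, and they are positive because
$|\lambda_{k'}(k+1)|\le2^{D+1}$. The bits $\beta$ are independent
Bernoulli$(\theta)$ variables, and nothing else in the construction uses
$\theta$.

Let $A(k,\beta)$ be a polynomial of degree at most $D$ in $k$ that is
affine in $\beta$. Lagrange interpolation and induction show that the
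label $\tau\ge1$ slots after $(\sigma,k,\beta)$ satisfies
\begin{equation}\label{eq:label}
\EE[\sigma_\tau A(k_\tau,\beta_\tau)]=\rho^\tau\sigma A(k+\tau,\theta).
\end{equation}
Under the stationary law this expectation is zero, by the symmetry
$\sigma\mapsto-\sigma$.

\subsection{Scripts}
Let $S=\{2,4,8,\dots,W\}$ consist of $N-1+|\mathcal Y|^d$ consecutive
powers of two. Call the smallest ones $u_i=2^{i-1}$, $2\le i\le N$, and
call the others $v_y$, $y\in\mathcal Y^d$. A positive difference of two
elements of $S$ determines both of them. Put
\[
L=2W,\qquad \eta=\frac1{32(N+2)L^2},\qquad H=4L\eta^{-4NL}.
\]

Each arm $i<N$ has a \emph{phase} in $\{0,\dots,L\}$ that evolves
independently of its label. In phase 0 the arm is \emph{idle}. It moves
from there to phase 1 with probability $\eta$ and otherwise stays idle.
From phase 1 it passes through phases $2,\dots,L$ and returns to 0. We
call phases $1,\dots,L$ of such a passage a \emph{script}. A script has
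\emph{origin} $s$ if its phase $j$ falls in slot $s+j$. The label in phase
1 is the \emph{tag} of the script. On entering phase 5, the arm draws a
fair \emph{coin} in $\{\pm1\}$. The tag and the coin remain part of the
state until the script ends.

The scripts of the gate may overlap. In every slot the gate starts a
script of length $L$ with probability $\eta$, independently of everything
else. Its state consists of its label and the phases of its running
scripts. It is idle if no script is running.

All these chains are finite, irreducible and aperiodic. Their matrices
are affine in $\theta$ and depend only on $d$ and $D$. We extend the
stationary paths to negative times, so that every script has an origin.

\subsection{Rewards}
An arm is \emph{off} in the following cases.
\begin{itemize}
\item Arm $i<N$ is off in the phases $u_j$ with $j>i$.
\item Arms 1, 2 and 3 are also off in every phase $v_y$.
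\item Counter $m$ is also off in phase $v_y$ if its tag is $y_m$.
\item The gate is off when one of its scripts is in phase $W$.
\end{itemize}
The \emph{base reward} of arm $i$ is $N+2-i$, with three exceptions. A
coin arm pays $N+2$ in phase 5. A coin arm pays 1 when it is off. Any
other arm pays 0 when it is off.

Define a bijection $\xi$ of $\ZZ^d$ by $\xi(z)_m=z_m-z_{m-1}-2L$, where
$z_0=0$. For $y=((\sigma_m,k_m,\beta_m))_{m\le d}$ let
\begin{equation}
g(y)=\sigma_1\cdots\sigma_d\,\Phi\big(\beta_1;\xi(k_1,\dots,k_d)\big).
\end{equation}
Write $g^\pm=\max\{\pm g,0\}$ and
$\delta=[8(H+1)(1+\max|g|)]^{-1}$. In phase $v_y$, arm 2 pays a
\emph{bonus} of $\delta g^+(y)$ times its coin, and arm 3 pays a bonus of
$\delta g^-(y)$ times its coin. There are no other bonuses.

The total rewards are rational and lie in $[0,N+2]$. Dividing them by
$N+2$ gives a linear family. We omit this factor in the analysis, since
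it affects only constants.

\section{Regret Analysis}
Let $E_e$ be the set of rationals in $(1/4,3/4)$ that are printed by
program number $e$. The next theorem realizes any such set as the set of
points at which the optimal policy changes.

\begin{theorem}\label{thm:real}
There are a fixed $N$ and a fixed map $\bP(\theta)$ such that from $e$ one
can compute the rewards of a linear family $\mathcal B_e$ with the
following properties, where $E=E_e$.
\begin{itemize}
\item[(i)] For each $\theta$, a stationary policy $\pi_\theta$ has bounded
regret at $\theta$. Its action is determined by a finite table and the
sign of one integer polynomial in $\theta$ and the ages.
\item[(ii)] $\mathcal B_e\in\Psi_m$ if and only if $|E|<m$.
\item[(iii)] If the closure of $E$ is countable, one policy has bounded
regret at every $\theta$. If $E$ is closed, this policy can be taken to be
computable.
\item[(iv)] For each $q\in E$ there are $c,c'>0$ such that, for all small
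$\epsilon>0$ and $n=\lfloor c/\epsilon^2\rfloor$, every policy $\pi$ has
$V_n-V_n^\pi\ge c'\sqrt n$ at $q-\epsilon$ or at $q+\epsilon$.
\end{itemize}
\end{theorem}

The proofs in this section use two facts from computability theory and
five lemmas about the construction.

\begin{fact}[Davis--Putnam--Robinson--Matiyasevich~\cite{Mat}]
\label{fact:dprm}
For every computably enumerable set $A\subseteq\ZZ^k$ there is an integer
polynomial $M$ such that $a\in A$ if and only if $M(a,w)=0$ for some
integer vector $w$.
\end{fact}

\begin{fact}[Kleene; see~\cite{Rogers}]\label{fact:kleene}
(a) For every $\Pi^1_1$ set $A$, one can compute from $a$ a decision
procedure for a tree that has no infinite branch exactly when $a\in A$.
(b) If a set $E'(e)$ of rationals in $(1/4,3/4)$ can be enumerated
uniformly in $e$, then $E'(e)=E_e$ for some $e$.
\end{fact}

Fix $\theta\in\Lambda$. Given the history, the paths of the arms after
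their last observations are independent Markov chains started from the
observed states. Arms that were never played are stationary. So dynamic
programming applies to the information state $h$. Let $Q_m(h,i)$ be the
largest expected reward over $m$ slots when arm $i$ is played first, and
let $\Delta_m(h,i)=\max_jQ_m(h,j)-Q_m(h,i)$. If a policy $\pi$ plays arm
$i_t$ in information state $h_t$, telescoping gives
\begin{equation}\label{eq:gaps}
V_n-V_n^\pi=\EE\sum_{t=1}^n\Delta_{n-t+1}(h_t,i_t).
\end{equation}

A script is \emph{known} once its arm has been played while the script
was running. The \emph{forecast} of an arm is the base reward that it
would pay in the current slot if it had only its known scripts. An arm is
\emph{forecast off} if a known script makes it off. Forecasts are
functions of the information state. An action is \emph{greedy} if it
maximizes the forecast.

Each of the values $2,\dots,N+1$ belongs to a single arm, and a coin arm
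always has forecast at least 1. The greedy action is therefore unique
except in two situations. In a \emph{high tie}, both coin arms have
forecast $N+2$. In a \emph{low tie}, all arms are forecast off. In both,
the greedy actions are arms 2 and 3, and both arms are in known scripts,
so neither action reveals a new script. This proves the first of two
observations.

\emph{(G1)} Suppose that two greedy players face the same paths and know
the same running scripts at the start of some slot. From then on they
have the same forecasts, earn the same base rewards, and play the same
arm except at ties.

\emph{(G2)} Suppose that arms $1,\dots,j-1$ have scripts with origin
$s\ge0$, where $3\le j\le N$. If $j=3$, suppose also that arm 3 is idle in
slots $s+1,\dots,s+L$. In each of these slots except $s+5$, the greedy
action is the lowest-numbered arm that is not forecast off, if there is
one. By induction on $i$, a greedy player plays arm 1 in slot $s+1$ and
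arm $i$ in slot $s+u_i$, for $2\le i<j$.

We call the situation in (G2) a \emph{round of depth} $j$ if arms
$j,\dots,N$ are idle in slots $s,\dots,s+L$. In such a round a greedy
player never plays an arm above $j$. It plays arm $j$ exactly when arms
$1,\dots,j-1$ are all off, which first happens in phase $u_j$. A round of
depth 3 contains no tie.

\begin{lemma}\label{lem:merge}
Let two players with arbitrary pasts face the same paths and be greedy
from slot $t$ on. Given the paths before slot $t$, the expected time until
their information states agree is at most $H$.
\end{lemma}
\begin{IEEEproof}
Consider the following block of $3L+1$ slots. No script starts in the
first $L$ slots, so all arms are idle in the last of them. Then come a
round of depth $N$, a slot in which all arms are idle, and a round of depth
3. Whatever the past, this block has probability at least $\eta^{4NL}$.

No script is running before the first round, so (G1) applies. Both players
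play every arm in the first round. In the second they play arms 1, 2 and 3
and meet no tie. Each arm is thus last played in the same slot by both, and
their information states agree. Trying successive blocks gives the bound.
\end{IEEEproof}

The second lemma shows that every optimal action is greedy.

\begin{lemma}\label{lem:greedy}
For all $h$ and $m$, we have $\Delta_m(h,i)\ge1/2$ if $i$ is not greedy and
$\Delta_m(h,i)\le1/4$ if $i$ is greedy. Moreover,
$0\le nU-V_n\le(N+2)H$.
\end{lemma}
\begin{IEEEproof}
We use induction on $m$. Let two players start from $h$ on the same paths.
The first plays a greedy arm $j$ and the second plays $i$. Both then follow
one deterministic optimal policy that depends only on the information state
and the remaining time. By induction this policy is greedy. The players act
identically once their information states agree. By
Lemma~\ref{lem:merge}, their expected bonuses differ by at most
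$2\delta(H+1)\max|g|\le1/4$.

If $i$ is greedy, their base rewards are equal by (G1).

Suppose that $i$ is not greedy. Let $B$ be the event that arm $i$ or arm
$j$ has an unknown script running in the current slot. Such a script began
in one of the last $L$ slots, after the last observation of its arm, so
$\PP(B)\le2L\eta$. Outside $B$, the base rewards in the current slot equal
the forecasts, and the first player gains at least 1. Neither player learns
of a new script, so all later base rewards are equal by (G1).

On $B$, the first player loses at most $N+2$ per slot until a slot in which
all arms are idle, after which (G1) applies. In any $L$ slots, no script
starts with probability at least $1-NL\eta\ge1/2$. So the expected number
of further slots needed is at most $2L$. The expected advantage of the
first player in base reward is thus at least
\[
1-2L\eta\big(1+(N+2)(2L+1)\big)\ge3/4 .
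\]
Together with the bound on bonuses, this proves both claims about
$\Delta_m$.

Finally, after $m$ slots, compare a player who continues optimally for $n$
slots with one who first forgets the history. Both are greedy, and the
second earns $V_n$ in expectation. Lemma~\ref{lem:merge} gives
$V_{m+n}\le V_m+V_n+(N+2)H$. Thus $V_n+(N+2)H$ is subadditive, and hence at
least $nU$. The other inequality is (\ref{eq:U}).
\end{IEEEproof}

Call $s$ \emph{aligned with tags} $y$ if arms $1,\dots,N-1$ all have
scripts with origin $s$ and the counters have tags $y_1,\dots,y_d$. The
third lemma locates the low ties.

\begin{lemma}\label{lem:low}
For a player who is always greedy, a low tie can occur only in a slot
$s+v_y$, where $s$ is aligned with tags $y$. If $s\ge0$ is aligned with
tags $y$, this slot is a low tie if and only if the gate has a script with
origin $s+v_y-W$.
\end{lemma}
\begin{IEEEproof}
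At a low tie in slot $t$, the gate has a known script with origin $t-W$. So
the gate was played in a slot $t'$ with $t-W<t'<t$. Its forecast is at most
2, so every other arm was forecast off in slot $t'$. Each arm $i<N$ is
therefore off in both $t'$ and $t$.

Off slots of different scripts of such an arm are more than $W$ apart,
since origins differ by more than $2W$ and $S\subseteq[2,W]$. Hence $t'$
and $t$ lie in one script, at two phases in $S$. The difference $t-t'$
determines these phases, so arms $1,\dots,N-1$ have a common origin $s$.
With tags $y$, they are all off only in phases $u_N$ and $v_y$. Thus
$t=s+v_y$.

Now let $s\ge0$ be aligned with tags $y$. By (G2), all $N-1$ scripts are
known before slot $s+u_N$. That slot is not a low tie, by the first part,
so the gate is played in it. A script of the gate with origin $s+v_y-W$, if
present, is then running and becomes known. This is the only script that
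can make the gate off in slot $s+v_y$.
\end{IEEEproof}

A high tie in slot $s+5$ is a \emph{query} if the leader has a known script
with origin $s$. For a greedy player and $s\ge0$, (G2) shows that slot
$s+5$ is a query exactly when arms 1, 2 and 3 have scripts with origin $s$.
The arms played in slots $s+1,\dots,s+4$ are then $1,2,1,3$.

At a query, suppose that counter $m$ was last played in slot $s+1-\tau_m$,
where $\tau_m\ge1$, and showed the label $(\sigma_m,k_m,\beta_m)$. Define
the \emph{sign} and the \emph{register} of the query as
\[
\sigma=\sigma_1\cdots\sigma_d,\qquad
x=\xi(k_1+\tau_1,\dots,k_d+\tau_d).
\]
If some counter has never been played, put $\sigma=0$ and choose the other
quantities arbitrarily. Let $\kappa$ be the conditional probability that
all counters have scripts with origin $s$. The fourth lemma evaluates the
ties exactly.

\begin{lemma}\label{lem:value}
Let a player who has always been greedy meet a tie in slot $t$, where
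$L<t\le n-L$. Write $Q(i)=Q_{n-t+1}(h_t,i)$.
\begin{itemize}
\item[(a)] At a low tie, exactly one of the two coins has been seen. It is
optimal to play its arm if the coin is $+1$, and the other coin arm if it
is $-1$.
\item[(b)] At a high tie that is not a query, $Q(2)=Q(3)$.
\item[(c)] At a query,
\begin{equation}\label{eq:value}
Q(2)-Q(3)=\tfrac12\delta\eta\kappa\,\rho^{\tau_1+\dots+\tau_d}\,
\sigma\,\Phi(\theta;x).
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:greedy} we need only compare greedy continuations. By
(G1), they meet the same ties and earn the same rewards, apart from the
bonuses at low ties.

By Lemma~\ref{lem:low}, a low tie after slot $L$ has the form $s+v_y$ with
$s>0$ aligned. It is preceded by the query $s+5$, and each query has at
most one low tie. No coin arm is played between the two: outside $S$ the
leader has a larger forecast, and in $S$ both coin arms are forecast off.
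So at the low tie, only the coin inspected at the query has been seen. The
other coin is fair given the history. The rule in (a) therefore maximizes
the expected bonus at that tie. Averaged over the inspected coin, this
bonus is $\delta g^+(y)/2$ if arm 2 was inspected and $\delta g^-(y)/2$ if
arm 3 was.

A choice at a tie determines only whose coin and label are seen. No reward
depends on the labels of the coin arms, and a coin affects only the bonuses
of its own script. These variables are independent of all phases and of the
other arms. The choice therefore has no effect on the best expected bonus
from later scripts. This proves (a). It also proves (b), since the two
scripts in that case have no low tie.

At a query, let $Y$ list the labels of the counters in slot $s+1$. By
Lemma~\ref{lem:low}, its low tie occurs with tags $y$ exactly when all
counters have scripts with origin $s$, $Y=y$, and the gate has a script
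with origin $s+v_y-W$. Given the history, these three events are
independent. Indeed, the arms are independent, no counter has been played
after slot $s$, and labels evolve independently of phases.

The gate is played only when the leader is off. It was not played in slots
$s+1,\dots,s+4$, and the leader's previous off slot is at most $s-W-1$. So
the third event has probability $\eta$ for every $y$. Since $g^+-g^-=g$,
\[
Q(2)-Q(3)=\tfrac12\delta\eta\kappa\,\EE[g(Y)\mid h_t].
\]
The polynomial $\Phi(\beta;\xi(k))$ is affine in $\beta$ and has degree at
most $D$ in each $k_m$. Expanding it into monomials and applying
(\ref{eq:label}) to each counter gives (\ref{eq:value}).
\end{IEEEproof}

The last lemma shows that every nonnegative register occurs with positive
frequency.

\begin{lemma}\label{lem:pattern}
For each $x\in\NN^d$ there are numbers $p,\omega>0$, an information state
$h_x$, and a sequence $\Gamma$ of $\ell$ joint states, such that the
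following holds for all $\theta\in\Lambda$. The arms follow $\Gamma$ in any
given window of $\ell$ slots with probability at least $p$. If they do, a
player who is greedy in the first $\ell-1$ slots of the window has
information state $h_x$ in the last. Moreover, for $m>L$,
\[
Q_m(h_x,2)-Q_m(h_x,3)=\omega\,\Phi(\theta;x).
\]
\end{lemma}
\begin{IEEEproof}
Throughout $\Gamma$, all labels are $(+1,0,0)$ and all coins are $+1$. The
sequence starts with a slot $s_{d+1}$ in which all arms are idle. For
$m=d+1,d,\dots,1$, in that order, it contains a round of depth $m+3$ with
origin $s_m$. It ends with the first five phases of a round of depth 4 with
origin $s$. All arms are idle between rounds.

A greedy player last plays counter $m$ in slot $s_m+e_m$, where
$e_m\in[1,W]$ does not depend on the origins. Let $z=\xi^{-1}(x)$, so that
$z_m-z_{m-1}\ge2L$. Choose $s_m=s+1-e_m-z_m$ for $m\le d$, and
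$s_{d+1}=s_d-L-1$. Successive origins then differ by more than $L$, so
$\Gamma$ is a possible path. Its probability is positive and continuous on
$\Lambda$, which gives $p$.

The last slot is a query with $\tau_m=z_m$, sign $+1$ and register $x$.
Every arm was last played inside the window, in a prescribed slot that is
not a tie. So the information state is a fixed $h_x$. Each counter was last
seen idle, so $\kappa>0$, and $\kappa$ does not depend on $\theta$. Now apply
Lemma~\ref{lem:value} to a greedy run in which $\Gamma$ starts in slot 1.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:real}]
The set of triples $(e,a,b)$ with $a,b\ge1$ and $a/b\in E_e$ is computably
enumerable. Let $M(e,a,b,w)$ represent it as in Fact~\ref{fact:dprm}.
Replace $M$ by its product over all sign changes of the coordinates of $w$.
Then, whenever a zero exists, there is one with $w\ge0$. Put $x=(a,b,w)$ and
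\begin{equation}
\Phi(\theta;x)=b\theta-a+(1+a^2+b^2)\,M(e,a,b,w)^2 .
\end{equation}
Let $\mathcal B_e$ be the family built from $\Phi$ in
Section~\ref{sec:construction}. The numbers $d$ and $D$ can be chosen
independently of $e$, and then so are $N$ and $\bP(\theta)$.

For each $x\in\ZZ^d$ there are two cases. If $M\ne0$, then
$\Phi(\cdot;x)>0$ on $[0,1]$. If $M=0$, then $\Phi(\theta;x)=b(\theta-q)$
with $b\ge1$ and $q\in E$. Every $q\in E$ arises in this way from some
$x\in\NN^d$.

\emph{Part (i).} For $\theta'\in[0,1]$, let $\pi_{\theta'}$ be the following
stationary greedy policy. At a low tie it uses the rule of
Lemma~\ref{lem:value}(a). At a query it plays arm 2 if
$\sigma\Phi(\theta';x)\ge0$ and arm 3 otherwise. At any tie that these rules
do not cover, it plays arm 2.

Say that $\theta'$ \emph{agrees with} $\theta$ if $\Phi(\theta';x)$ has the
sign of $\Phi(\theta;x)$ whenever the latter is nonzero. This holds if
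$\theta'=\theta$. It also holds if the closed interval between them contains
no point of $E$ other than $\theta$. Suppose that a policy acts as
$\pi_{\theta_t}$ in slot $t$, where $\theta_t$ may depend on the history. By
Lemma~\ref{lem:greedy}, each term of (\ref{eq:gaps}) is at most $1/4$. By
Lemma~\ref{lem:value}, it is zero if $L<t\le n-L$ and $\theta_t$ agrees with
$\theta$. The regret at $\theta$ is therefore at most
\begin{equation}\label{eq:upper}
(N+2)H+L+\sum_{t\le n}\PP(\theta_t\text{ does not agree with }\theta).
\end{equation}
Taking $\theta_t=\theta$ proves (i).

\emph{Part (iii).} Let $q_1,q_2,\dots$ list the closure of $E$, without
repetition. The list may be finite or empty. The bits $\beta$ in the
successive observed labels are independent Bernoulli$(\theta)$ variables.
Let $\hat\theta_t$ be the mean of the first $t-1$ of them, with
$\hat\theta_1=1/2$. Let $\theta_t$ be the first of $q_1,\dots,q_t$ within
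$t^{-1/4}$ of $\hat\theta_t$. If there is none, let $\theta_t=\hat\theta_t$.

By Hoeffding's inequality, the events $|\hat\theta_t-\theta|>t^{-1/4}$ have
summable probabilities. Consider a large $t$ for which this event does not
occur. If $\theta=q_j$, the points $q_1,\dots,q_{j-1}$ are more than
$2t^{-1/4}$ from $\theta$, so $\theta_t=\theta$. If $\theta$ is not listed,
all listed points are that far from $\theta$, so $\theta_t=\hat\theta_t$
agrees with $\theta$. Hence (\ref{eq:upper}) is bounded in $n$. If $E$ is
closed, we may use in slot $t$ the points printed in the first $t$ steps of
program $e$. The same argument applies, and the policy is computable.

\emph{Part (iv).} Fix $q\in E$ and $x\in\NN^d$ with
$\Phi(\theta;x)=b(\theta-q)$, and apply Lemma~\ref{lem:pattern}. Divide the
first $n-L$ slots into $K=\lfloor(n-L)/\ell\rfloor$ disjoint windows. For
$i=2,3$, let $J_i$ count the windows in which the arms follow $\Gamma$ and
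the player either makes a non-greedy move or does not end with arm $i$. By
(\ref{eq:gaps}) and Lemmas~\ref{lem:greedy} and~\ref{lem:pattern}, every
policy satisfies
\begin{equation}\label{eq:lower}
V_n(\theta)-V_n^\pi(\theta)\ge
\min\{\tfrac12,\omega|\theta-q|\}\;\EE_\theta[J_i],
\end{equation}
with $i=2$ if $\theta>q$ and $i=3$ if $\theta<q$. Each window that follows
$\Gamma$ is counted in $J_2$ or $J_3$, so $\EE_\theta[J_2+J_3]\ge Kp$.

The first $n$ joint states are determined by at most $N(n+L)$
Bernoulli$(\theta)$ bits and by randomness that does not depend on $\theta$.
For $q\pm\epsilon\in\Lambda$, the relative entropy between the two laws of a
bit is at most $(2\epsilon)^2\cdot16/3\le22\epsilon^2$. By Pinsker's
inequality, the two laws of the paths and actions are within
$\epsilon\sqrt{11N(n+L)}$ in total variation. For $c=p^2/(88N)$,
$n=\lfloor c/\epsilon^2\rfloor$ and small $\epsilon$, this is at most $p/2$.
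Since $0\le J_3\le K$,
\[
\EE_{q+\epsilon}[J_2]+\EE_{q-\epsilon}[J_3]\ge Kp/2 .
\]
By (\ref{eq:lower}), the loss at one of the two parameters is at least
$\omega\epsilon Kp/4$, which is of order $\sqrt n$.

\emph{Part (ii).} A finite $E$ cuts $\Lambda$ into $|E|+1$ closed intervals.
The midpoint of each agrees with all points of that interval, so
(\ref{eq:upper}) shows that $|E|+1$ options suffice.

Conversely, let $q$ and $x$ be as in part (iv). A stationary policy plays a
fixed arm at $h_x$. So one of $J_2$ and $J_3$ always counts every window that
follows $\Gamma$. By (\ref{eq:lower}), the policy has linear regret at all
$\theta>q$ or at all $\theta<q$. If $E$ has at least $m$ points, choose $m+1$
parameters that are pairwise separated by them. No stationary policy has
sublinear regret at two of these, so $\mathcal B_e\notin\Psi_m$.
\end{IEEEproof}

Corollary~\ref{cor:psi} follows from (ii): use a program that prints
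infinitely many points if a given machine halts, and none otherwise.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:complete}]
To each finite sequence $\nu$ of nonzero integers assign a center $q_\nu$
and a radius $\gamma_\nu$. The empty sequence has center $1/2$ and radius
$1/8$, and
\[
\gamma_{\nu j}=2^{-|j|}\gamma_\nu,\qquad
q_{\nu j}=q_\nu+\mathrm{sgn}(j)\,\gamma_{\nu j}.
\]
Let $I_\nu=[q_\nu-\gamma_\nu,q_\nu+\gamma_\nu]$. Then
$I_{\nu j}\subseteq I_\nu$, and $I_{\nu j}$ shrinks to $q_\nu$ as
$|j|\to\infty$. Let $\varphi(j)$ be the exponent of 2 in $|j|$, and apply
$\varphi$ to sequences termwise. Given $T$, we can enumerate
\[
E=\{q_\nu:\varphi(\nu)\in T\}.
\]
Take the family that Theorem~\ref{thm:real} assigns to this set.

Suppose that $T$ has no infinite branch. We claim that $E$ is closed. Let
$E(\nu)$ consist of the points $q_\mu$ such that $\mu$ equals or extends
$\nu$ and $\varphi(\mu)\in T$. Suppose that $\theta\notin E$ lies in the
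closure of $E(\nu)$. Then $E(\nu)$ is nonempty, so $\varphi(\nu)\in T$ and
$\theta\ne q_\nu$. Only finitely many $I_{\nu j}$ meet a small neighborhood
of $\theta$. Hence $\theta$ lies in the closure of some $E(\nu j)$. Starting
from the empty sequence and repeating this step produces an infinite branch
of $T$. This contradiction proves the claim, and
Theorem~\ref{thm:real}(iii) gives a computable policy with bounded regret.

Suppose that $T$ has an infinite branch. Let $A\subseteq E$ consist of the
points $q_\nu$ for which $\varphi(\nu)$ is a prefix of this branch. The map
$\varphi$ is even and takes every value in $\NN$ infinitely often. So for
each $q\in A$ there are arbitrarily small $\epsilon>0$ with
$q\pm\epsilon\in A$. Every portion of the closure of $A$ contains a point of
$A$ together with all sufficiently close such pairs. By
Theorem~\ref{thm:real}(iv), no rate $o(\sqrt n)$ is uniformly attainable on
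it. By Theorem~\ref{thm:criterion}, no such rate is attainable.

Hardness now follows from Fact~\ref{fact:kleene}(a). Membership in
$\Pi^1_1$ is proved in the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:computable}]
Given $e$, we enumerate a set $E'(e)$ by running one process for each
program $i=1,2,\dots$ in parallel. Process $i$ holds a closed rational
interval $I$, initially $[1/2,\,1/2+1/(8i)]$. In its $k$th step it prints
the midpoint of $I$. It then treats program $i$ as a policy $\pi$ for
$\mathcal B_e$. It searches for an $n>k$ and a nondegenerate closed rational
interval $I'\subseteq I$, at most half as long, such that
\begin{equation}\label{eq:diag}
V_n(\theta)-V_n^\pi(\theta)>\sqrt n/\ln n\quad\text{for all }\theta\in I'.
\end{equation}
If it finds them, it replaces $I$ by $I'$ and begins the next step. When
program $i$ does compute a policy, the left side of (\ref{eq:diag}) can be
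approximated to any accuracy, uniformly in $\theta$. The search then succeeds
whenever a solution exists.

By Fact~\ref{fact:kleene}(b), fix $e$ with $E_e=E'(e)$. Each process prints
a finite or convergent sequence, and the initial intervals shrink to $1/2$.
So the closure of $E_e$ is countable. By Theorem~\ref{thm:real}(iii), some
policy has bounded regret at every $\theta$.

Let program $i$ compute a policy $\pi$. Every midpoint printed by process $i$
belongs to $E_e$. By Theorem~\ref{thm:real}(iv) and continuity in $\theta$,
each of its searches has a solution. Its nested intervals have a common point
$\theta$, at which (\ref{eq:diag}) holds for infinitely many $n$.
\end{IEEEproof}

\textbf{Remark 1:} The gap in Theorem~\ref{thm:complete} is as large as
possible up to logarithmic factors, since regret $\tilde O(\sqrt n)$ is
attainable on every family~\cite{Ortner}. The lower bounds hold at a fixed
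parameter value that does not change with the horizon.

\textbf{Remark 2:} In each family $\mathcal B_e$, the action of $\pi_\theta$
at a rational $\theta$ is computable in time polynomial in the bit lengths of
$\theta$ and the ages. Theorem~\ref{thm:computable} thus gives a precise sense
in which the non-Bayesian problem is harder than the Bayesian one.

\section{Examples}
The following choices of $E$ illustrate Theorem~\ref{thm:real}.

For $E=\{1/2\}$ the family is in $\Psi_2$, like the sensing problem
of~\cite{Dai}. Regret can be bounded at every $\theta$, although the worst
case near $1/2$ is at least of order $\sqrt n$. Condition (c) of
Theorem~\ref{thm:criterion} holds because a nonempty closed set either equals
$\{1/2\}$ or has a portion on one side of $1/2$.

For $E=\{1/2\}\cup\{1/2+1/k:k\ge5\}$ the family is in no $\Psi_m$, yet a
computable policy has bounded regret at every $\theta$. The finite-option
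property is therefore not necessary.

If $E$ contains all rationals in $(1/4,3/4)$, no portion of $\Lambda$ has a
uniformly attainable rate $o(\sqrt n)$. So no such rate is attainable.

Finally, let a program search for a counterexample to Goldbach's conjecture
and print all rationals in $(1/4,3/4)$ if it finds one. The resulting finite
table of rewards defines a family that admits logarithmic strict regret if
and only if the conjecture is true.

\section{Conclusion}
We have characterized the families of restless Markov bandits that admit a
given near-logarithmic strict regret, and shown that recognizing them is
$\Pi^1_1$-complete. Checkable sufficient conditions remain useful, but no
arithmetical condition can also be necessary. Even when the Bayesian problem
is easy and a learner with bounded regret exists, there may be no good
computable learner.

Our hard families have a large fixed number of arms, many states, and some
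zero transition probabilities. We do not know whether attainability is
decidable for two-state channels or for strictly positive matrices. The
sufficiency part of Theorem~\ref{thm:criterion} requires
$f(n)/\ln n\to\infty$, and a matching criterion at the exact rate $\ln n$
remains open.

\appendices
\section{Membership in $\Pi^1_1$}
Let $f$ be a computable rate with $f(n)/\ln n\to\infty$, and fix a linear
family. A uniform regret bound on a set extends to its closure, by lower
semicontinuity. Every nonempty closed set is the closure of a sequence. So
condition (c) of Theorem~\ref{thm:criterion} is equivalent to the following
statement. For every sequence $\theta_1,\theta_2,\dots$ in $\Lambda$, there
are a rational open interval $I$ containing one of its terms, an integer $C$,
and a policy $\pi$ such that
\begin{equation}\label{eq:pi11}
\frac nm V_m(\theta_j)-V_n^\pi(\theta_j)\le Cf(n)
\end{equation}
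for all $m,n\ge1$ and all $j$ with $\theta_j\in I$. Here we have used
(\ref{eq:U}).

It remains to remove the quantifier over $\pi$. Policies form a countable
product of simplices, which is compact. Each $V_n^\pi(\theta)$ is continuous
in $\pi$ and depends on finitely many coordinates. Hence a suitable $\pi$
exists if and only if, for every $k$, some rational assignment of action
probabilities to the histories of length less than $k$ satisfies the
inequalities (\ref{eq:pi11}) with $j,m,n\le k$ up to an error of $1/k$. One
direction follows by approximation and the other by taking a limit point.

This last condition is arithmetical in the sequence $(\theta_j)$ and the data
of the family. Attainability is therefore expressed by one universal
quantifier over sequences followed by an arithmetical statement.

\end{document}
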